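# A short complexity proof for a full-Newton step IIPM for $P_*(\kappa)$-LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the iteration bound of Li, Wu and Zhang for their full-Newton step infeasible interior-point algorithm for the $P_*(\kappa)$-linear complementarity problem. As in their theorem, the starting point is assumed to dominate a solution. One estimate, obtained from two uses of the definition of a $P_*(\kappa)$-matrix, handles both the feasibility step and the centering step. It shows that at most one centering step is made in each main iteration. Let $E$ be the larger of the initial gap and the initial residual norm. With the original parameters and $\varepsilon\le0.95E$, the algorithm finds an $\varepsilon$-solution within $260(1+4\kappa)^{5/2}n\log(E/\varepsilon)$ steps, which never exceeds the original bound. A rounded bound holds for every $\varepsilon<E$. Another choice of parameters lowers the exponent $5/2$ to $2$.

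**Keywords:** full-Newton step, infeasible interior-point algorithm, $P_*(\kappa)$-linear complementarity problem, iteration complexity.

## 1. Introduction

Given $M\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem (LCP) asks for vectors $x,s$ with

$$(P)\qquad s=Mx+q,\quad xs=0,\quad x\ge0,\ s\ge0 .$$

General background can be found in [1]. We assume that $M$ is a $P_*(\kappa)$-matrix [2] for some $\kappa\ge0$, that is,

$$u^TMu\ \ge\ -4\kappa\sum_{i:\ u_i(Mu)_i>0}u_i(Mu)_i\qquad\text{for all }u\in\mathbf R^n .$$

Infeasible interior-point methods (IIPMs) for this class have a long history. For example, Potra and Sheng [3] gave a predictor-corrector method with $O((1+\kappa)^2nL)$ iterations. Roos [4] introduced an IIPM for linear optimization that takes only full Newton steps. Its feasibility step was modified by Mansouri and Roos [5] and by Liu and Sun [6], and Zhu and Zhang [7] extended the approach to $P_*(\kappa)$-LCP.

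Building on these papers, Li, Wu and Zhang [8] studied the feasibility step given by $s\Delta x+x\Delta s=\beta xs$. Their main result [8, Theorem 2] assumes a suitably large starting point and specific parameters, both recalled in Section 2. It bounds the number of steps by

$$52\Big(2+\big\lceil\log_2\log_2\big(50(1+4\kappa)^{1/2}\big)\big\rceil\Big)(1+4\kappa)^{5/2}\,n\log\frac E\varepsilon,\qquad E:=\max\{(x^0)^Ts^0,\|r^0\|\},\tag{1}$$

where $(x^0,s^0)$ is the starting point and $r^0$ is its residual. The proof rests on seven lemmas, four of them quoted from [5-7], and on further auxiliary results.

Related algorithms have been analyzed in other ways. Roos [9] and Lesaja and Ozen [10] eliminated the centering steps for linear optimization and monotone LCP, respectively. Recently, Lee and Yun [11] obtained $O((1+\kappa)^2n\log(E/\varepsilon))$ iterations for a large class of search directions, which differ from those of [8]. Their analysis is the closest to ours. It treats the feasibility step in ten lemmas and then invokes a separate quadratic convergence result for the centering steps.

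In this paper we prove the theorem of [8], for the same algorithm and parameters, by treating the two kinds of step as a single one. A scaled Newton step whose data have size $O(t)$, where $t\le1/(1+4\kappa)$, has a second-order error of at most $t/32$ (Lemma 3). Applying this once to each kind of step closes the induction. We need no existence theorem for the central path, no separate convergence theory for centering, no continuity argument for positivity, and no estimate of the residual in terms of $M$ and $q$. The form (1) is obtained for $\varepsilon\le0.95E$, and a rounded bound for all $\varepsilon<E$. Section 4 shows that (1), read literally, is false when $\varepsilon$ is very close to $E$.

The devices inside Lemma 3 are known. Shifting the direction by a multiple of $(x^0-x^*,s^0-s^*)$, where $(x^*,s^*)$ is a solution, and comparing the iterate with a convex combination of these two points are standard in the theory of IIPMs. See [12] and [13, Chapter 6], and for $P_*(\kappa)$-LCP see [3] and [11, Lemmas 4.4, 4.6 and 4.7]. Inequality (8) below is a weak form of [2, Lemma 3.4], and the measure $\|xs/\mu-e\|$ is classical [14]. Our contribution is the reduction of the whole analysis to one estimate. No result from the literature is used in the proofs.

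Our notation is as follows. Products, quotients, powers and inequalities of vectors are componentwise, and $e=(1,\dots,1)^T$. We write $\|\cdot\|$ for the Euclidean norm, $\|(a,b)\|^2=\|a\|^2+\|b\|^2$, and $\log$ for the natural logarithm. We put

$$K:=1+4\kappa\ge1 .$$

Two elementary lemmas are proved in the Appendix.

## 2. Preliminaries

A pair $(x,s)\ge0$ is an $\varepsilon$-solution of $(P)$ if $x^Ts\le\varepsilon$ and $\|s-Mx-q\|\le\varepsilon$.

### 2.1 The perturbed problems and the algorithm

Throughout, $(P)$ is assumed to have a solution $(x^*,s^*)$, and $\rho_p,\rho_d>0$ are numbers such that

$$\|x^*\|_\infty\le\rho_p,\qquad\|s^*\|_\infty\le\rho_d.\tag{2}$$

The further conditions $\rho_p\|Me\|_\infty\le\rho_d$, $\|q\|_\infty\le\rho_d$ and $n\ge2$ imposed in [8] will not be needed. Let

$$x^0=\rho_pe,\qquad s^0=\rho_de,\qquad\mu^0=\rho_p\rho_d,\qquad r^0=s^0-Mx^0-q .$$

For $0<\nu\le1$, the perturbed problem is

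$$(P_\nu)\qquad s-Mx-q=\nu r^0,\quad(x,s)\ge0,$$

and $\mu$ always stands for $\nu\mu^0$. For $(x,s)>0$ define

$$v:=\sqrt{\frac{xs}\mu},\qquad\delta(v):=\frac12\|v-v^{-1}\|,\qquad\xi(v):=\|v^2-e\| .$$

The algorithm uses $\delta$. The measure $\xi$ appears only in the analysis.

Each step replaces $(x,s)$ by $(x+\Delta x,s+\Delta s)$, where

$$M\Delta x-\Delta s=\sigma\nu r^0,\qquad s\Delta x+x\Delta s=\mu vh.\tag{3}$$

- A *feasibility step* has $\sigma=\theta$ and $h=\beta v$, so that $\mu vh=\beta xs$.
- A *centering step* has $\sigma=0$ and $h=v^{-1}-v$, so that $\mu vh=\mu e-xs$.

```
(x, s) := (x^0, s^0);  ν := 1;  μ := μ^0;
while (x, s) is not an ε-solution do          (main iteration)
    make a feasibility step;
    ν := (1 − θ)ν;  μ := (1 − θ)μ;
    while δ(v) ≥ τ do
        make a centering step;
    end
end
```

Fig. 1. The algorithm of [8]

In [8] the outer test is written with $(n+\delta^2)\mu$ in place of $x^Ts$, and with $r^0$ standing for the current residual. This does not change the iterates, and our count covers that test as well.

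We allow the parameters

$$0<t\le\frac1K,\qquad\tau=\frac t{50},\qquad\theta=\frac t{52Kn},\qquad|\beta|\le\frac t{17\sqrt n}.\tag{4}$$

The parameters of [8, Lemma 7] are exactly the case $t=K^{-3/2}$, $\beta\le0$.

### 2.2 Two elementary lemmas

The $P_*(\kappa)$ property is used only in the following form.

**Lemma 1.** *If $u(Mu)=f-g$ with vectors $f,g\ge0$, then $e^Tg\le Ke^Tf$.*

Near $v=e$, the two proximity measures are equivalent.

**Lemma 2.** *If $v>0$ and $\min\{\delta(v),\xi(v)\}\le\frac15$, then*

$$\tfrac45e\le v\le\tfrac54e\qquad\text{and}\qquad\tfrac85\delta(v)\le\xi(v)\le\tfrac52\delta(v).$$

## 3. Analysis of the algorithm

### 3.1 Upper bound for a general Newton step

**Lemma 3.** *Let $(x,s)>0$ be feasible for $(P_\nu)$, with $\frac45e\le v\le\frac54e$. Let $\sigma\ge0$ and $h\in\mathbf R^n$ satisfy*

$$\|h\|+8\sigma Kn\le\frac t4.\tag{5}$$

*Then (3) has a unique solution. The pair $(x+\Delta x,s+\Delta s)$ is positive, its residual is $(1-\sigma)\nu r^0$, and*

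$$\frac{(x+\Delta x)(s+\Delta s)}\mu=v^2+vh+\eta\qquad\text{with}\quad\|\eta\|\le\frac t{32}.\tag{6}$$

**Proof.** Put

$$\bar x=\nu(x^0-x^*),\qquad\bar s=\nu(s^0-s^*),\qquad\tilde x=x^*+\bar x,\qquad\tilde s=s^*+\bar s .$$

By (2), $0\le\bar x\le\tilde x\le x^0$ and $0\le\bar s\le\tilde s\le s^0$. Also $\bar s-M\bar x=\nu r^0$, so $(\tilde x,\tilde s)$ is feasible for $(P_\nu)$. Since $x^*s^*=0$, for each $i$ we have $\tilde x_i=\nu x_i^0$ or $\tilde s_i=\nu s_i^0$. Hence $\tilde x\tilde s\le\mu e$.

First take $u=x-\tilde x$. Then $Mu=s-\tilde s$ and $u(Mu)=(xs+\tilde x\tilde s)-(\tilde xs+x\tilde s)$. Lemma 1 gives

$$\bar x^Ts+x^T\bar s\le\tilde x^Ts+x^T\tilde s\le K(x^Ts+n\mu)\le\tfrac{41}{16}Kn\mu .$$

The vectors $a=v\bar x/x$ and $b=v\bar s/s$ are nonnegative, and $a+b=(\bar xs+x\bar s)/(\mu v)$. Therefore

$$\|(a,b)\|\le\|a+b\|\le e^T(a+b)\le\tfrac54\cdot\tfrac{41}{16}Kn\le4Kn.\tag{7}$$

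Now let $(\Delta x,\Delta s)$ be any solution of (3), and put $d_x=v\Delta x/x$ and $d_s=v\Delta s/s$. Then $d_x+d_s=h$. Take $u=\Delta x+\sigma\bar x$, so that $Mu=\Delta s+\sigma\bar s$. With $p=d_x+\sigma a$ and $z=d_s+\sigma b$ we have

$$u(Mu)=\mu pz=\tfrac\mu2(p+z)^2-\tfrac\mu2(p^2+z^2),$$

and Lemma 1 gives

$$\|(p,z)\|\le\sqrt K\,\|p+z\|.\tag{8}$$

Since $p+z=h+\sigma(a+b)$, it follows from (7) and (8) that

$$\|(d_x,d_s)\|\le\|(p,z)\|+\sigma\|(a,b)\|\le\sqrt K\,\big(\|h\|+8\sigma Kn\big).\tag{9}$$

With $\sigma=0$ and $h=0$, (9) shows that the homogeneous system has only the zero solution. Thus the square system (3) is uniquely solvable.

By (5), (9) and $Kt\le1$, we have $\|(d_x,d_s)\|\le\sqrt K\,t/4\le\frac14$. As $v\ge\frac45e$, both $x+\Delta x=x(v+d_x)/v$ and $s+\Delta s=s(v+d_s)/v$ are positive. Their product is $\mu(v^2+vh+\eta)$ with $\eta=d_xd_s$, and

$$\|\eta\|\le\tfrac12\|(d_x,d_s)\|^2\le\frac{Kt^2}{32}\le\frac t{32}.$$

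The value of the new residual follows from the first equation of (3). ∎

### 3.2 Effect of a main iteration

**Lemma 4.** *Suppose that a main iteration starts from a pair $(x,s)>0$ that is feasible for $(P_\nu)$ and has $\delta(v)<\tau$. Then it makes at most one centering step, and it ends with a pair having the same properties for $\nu^+=(1-\theta)\nu$.*

**Proof.** By Lemma 2, $\frac45e\le v\le\frac54e$ and $\xi(v)\le t/20$. For the feasibility step, (4) gives

$$\|h\|+8\theta Kn\le\frac54\cdot\frac t{17}+\frac{2t}{13}<\frac{3t}{13}<\frac t4 .$$

So Lemma 3 applies, and the new pair is positive and feasible for $(P_{\nu^+})$. Let $v^f$ be its vector $v$ after the update of $\mu$. By (6), $(1-\theta)(v^f)^2=(1+\beta)v^2+\eta$, that is,

$$(1-\theta)\big((v^f)^2-e\big)=(1+\beta)(v^2-e)+(\beta+\theta)e+\eta .$$

Taking norms, we get

$$\xi(v^f)\le\frac{52}{51}\Big(\frac{18}{17}\cdot\frac1{20}+\frac1{17}+\frac1{52}+\frac1{32}\Big)t<\frac{52}{51}\cdot0.18\,t<\frac t5 .$$

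If $\delta(v^f)<\tau$, the main iteration is finished. Otherwise a centering step is made. By Lemma 2, $\frac45e\le v^f\le\frac54e$, and this step has

$$\sigma=0,\qquad\|h\|=2\delta(v^f)\le\tfrac54\xi(v^f)\le\frac t4 .$$

So Lemma 3 applies again, now with $\nu^+$. The resulting pair is positive and feasible for $(P_{\nu^+})$. By (6), its vector $v^+$ satisfies $\xi(v^+)\le t/32$. Lemma 2 then gives $\delta(v^+)\le5t/256<t/50=\tau$. ∎

### 3.3 Complexity analysis

The starting point is feasible for $(P_1)$ and has $\delta=0$, so Lemma 4 applies to every main iteration. After $k$ main iterations we have $\nu=(1-\theta)^k\le\exp(-k\theta)$ and, by Lemma 2, $\xi(v)\le1/20$. Hence $x^Ts\le\mu(n+\sqrt n\,\xi(v))\le1.05\,n\mu$. Since $n\mu=\nu(x^0)^Ts^0$ and the residual is $\nu r^0$,

$$\max\{x^Ts,\ \|s-Mx-q\|\}\le1.05\,E\exp(-k\theta).$$

The same bound holds strictly with $(n+\delta^2)\mu$ in place of $x^Ts$, because $\delta<1/50$.

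Thus, for $\varepsilon<E$, the algorithm stops after at most $\lceil\theta^{-1}\log(1.05E/\varepsilon)\rceil$ main iterations, each of at most two steps. If $\varepsilon\le0.95E$, then $\ell:=\log(E/\varepsilon)\ge0.05$, and

$$2\Big\lceil\frac{\ell+\log1.05}\theta\Big\rceil\le\frac{2(\ell+0.05+\theta)}\theta\le\frac{2\ell+0.14}\theta\le\frac{5\ell}\theta .$$

This proves the following theorem.

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix, let $(P)$ have a solution satisfying (2), and let the parameters satisfy (4). Then the algorithm, started at $(\rho_pe,\rho_de)$, is well defined and makes at most one centering step per main iteration. For every $0<\varepsilon<E$ it finds an $\varepsilon$-solution after at most*

$$2\left\lceil\frac{52(1+4\kappa)n}t\,\log\frac{1.05E}\varepsilon\right\rceil$$

*steps, counting both kinds. If $\varepsilon\le0.95E$, this number is at most*

$$\frac{260(1+4\kappa)n}t\,\log\frac E\varepsilon .$$

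For $\varepsilon\ge E$ the starting point is already an $\varepsilon$-solution.

Now take $t=K^{-3/2}$. Since $50K^{1/2}>16$, we have $2+\lceil\log_2\log_2(50K^{1/2})\rceil\ge5$, and we obtain the theorem of Li, Wu and Zhang.

**Corollary 2** (cf. [8, Theorem 2]). *Let $M$ be a $P_*(\kappa)$-matrix, let $(P)$ have a solution satisfying (2), and let*

$$\theta=\frac1{52n(1+4\kappa)^{5/2}},\qquad\tau=\frac1{50(1+4\kappa)^{3/2}},\qquad|\beta|\le\frac1{17\sqrt n\,(1+4\kappa)^{3/2}} .$$

*For $0<\varepsilon\le0.95E$, the algorithm started at $(\rho_pe,\rho_de)$ finds an $\varepsilon$-solution after at most $260(1+4\kappa)^{5/2}n\log(E/\varepsilon)$ steps. In particular, the number of steps is at most (1).*

## 4. An example

The bound (1) is stated in [8] without a condition on $\varepsilon$. The following instance shows that values just below $E$ must be excluded, even if (1) is rounded up.

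Let $n=2$, $M=0$, $q=e$, $\kappa=0$, $\rho_p=\rho_d=1$ and $\beta=0$. All hypotheses of [8] hold with $(x^*,s^*)=(0,e)$, and we have $r^0=0$, $E=2$, $\theta=1/104$ and $\tau=1/50$. The first feasibility step is zero. After the update of $\mu$,

$$\delta=\frac\theta{\sqrt{2(1-\theta)}}<\tau,$$

so no centering step follows and the gap is still $2$. Hence more than one step is needed for every $\varepsilon<2$, whereas (1) tends to $0$ as $\varepsilon\to2$. The first bound of Theorem 1 remains valid in this range.

## 5. Concluding remarks

We have derived the complexity theorem of [8] from a single estimate for the Newton system (3). The argument also removes the factor $\log_2\log_2(50(1+4\kappa)^{1/2})$, drops the conditions on $\|Me\|_\infty$ and $\|q\|_\infty$, and allows $\beta$ to have either sign.

Under the assumptions of Theorem 1, the choice $t=1/(1+4\kappa)$ gives at most $260(1+4\kappa)^2n\log(E/\varepsilon)$ steps for $\varepsilon\le0.95E$. This order is known for other methods [3, 11]. Here it holds for the directions of [8] on the interval $|\beta|\le1/(17\sqrt n\,(1+4\kappa))$, which addresses the question raised there about a wider range of $\beta$.

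For feasible methods, Ma, Végh and Vladu [15] recently reduced the dependence on $\kappa$ by using weighted norms. It would be interesting to know whether their technique also improves Lemma 3.

## Appendix

**Proof of Lemma 1.** We have $u_i(Mu)_i\le f_i$ and $f_i\ge0$ for all $i$. By the definition of a $P_*(\kappa)$-matrix,

$$e^Tg-e^Tf=-u^TMu\le4\kappa\sum_{i:\ u_i(Mu)_i>0}u_i(Mu)_i\le4\kappa\,e^Tf.\qquad∎$$

**Proof of Lemma 2.** If some $v_i$ lay outside $[\frac45,\frac54]$, then $|v_i-v_i^{-1}|>\frac9{20}$ and $|v_i^2-1|>\frac9{25}$. Both $\delta(v)$ and $\xi(v)$ would then exceed $\frac15$. This proves the first assertion. The second follows from it and the identity $v^2-e=v(v-v^{-1})$. ∎

## References

[1] R.W. Cottle, J.S. Pang, R.E. Stone, *The linear complementarity problem*, Academic Press, Boston, 1992.

[2] M. Kojima, N. Megiddo, T. Noma, A. Yoshise, *A unified approach to interior point algorithms for linear complementarity problems*, Lecture Notes in Computer Science 538, Springer, 1991.

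[3] F.A. Potra, R. Sheng, *Predictor-corrector algorithm for solving $P_*(\kappa)$-matrix LCP from arbitrary positive starting points*, Mathematical Programming, 76 (1996), 223-244.

[4] C. Roos, *A full-Newton step $O(n)$ infeasible interior-point algorithm for linear optimization*, SIAM Journal on Optimization, 16 (2006), 1110-1136.

[5] H. Mansouri, C. Roos, *Simplified $O(nL)$ infeasible interior-point algorithm for linear optimization using full-Newton steps*, Optimization Methods and Software, 22 (2007), 519-530.

[6] Z. Liu, W. Sun, *An infeasible interior-point algorithm with full-Newton step for linear optimization*, Numerical Algorithms, 46 (2007), 173-188.

[7] D.H. Zhu, M.W. Zhang, *A full-Newton step infeasible interior-point algorithm for $P_*(\kappa)$-linear complementarity problems*, Journal of Systems Science and Complexity, 27 (2014), 1027-1044.

[8] X. Li, S. Wu, M.W. Zhang, *A full-Newton step IIPM based on new search directions for $P_*(\kappa)$-LCP*, accepted for publication in 2019.

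[9] C. Roos, *An improved and simplified full-Newton step $O(n)$ infeasible interior-point method for linear optimization*, SIAM Journal on Optimization, 25 (2015), 102-114.

[10] G. Lesaja, M. Ozen, *Improved full-Newton-step infeasible interior-point method for linear complementarity problems*, Croatian Operational Research Review, 7 (2016).

[11] J. Lee, S. Yun, *Unified infeasible interior-point methods for $P_*(\kappa)$-linear complementarity problems via algebraically equivalent transformations*, arXiv:2612.43763.

[12] S. Mizuno, *Polynomiality of infeasible-interior-point algorithms for linear programming*, Mathematical Programming, 67 (1994), 109-119.

[13] S.J. Wright, *Primal-dual interior-point methods*, SIAM, Philadelphia, 1997.

[14] S. Mizuno, M.J. Todd, Y. Ye, *On adaptive-step primal-dual interior-point algorithms for linear programming*, Mathematics of Operations Research, 18 (1993), 964-981.

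[15] H. Ma, L.A. Végh, A. Vladu, *Newton steps are faster for linear complementarity problems*, arXiv:2611.07815.
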